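# Selection in an Unknown Field: A Polynomially Instance-Optimal Playoff under Strong Transitivity and Bounded Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We wish to find the best of $n$ players from noisy games, with each player in at most one game per round. Let OPT be the expected number of rounds needed by a playoff designed with full knowledge of the strongly transitive matrix of win probabilities, lacking only the identities of the players. We give a single playoff that knows nothing about the matrix and takes $\tilde O((\mathrm{OPT}/\theta^2)^{5/2})$ expected rounds, where $\theta$ is the smallest nonzero win probability. Thus, when $\theta$ is bounded below, knowing the whole matrix is worth only a fixed power, and the remaining dependence on $n$ is polylogarithmic. The exponent cannot be reduced below $3/2$.

## 1 Introduction

A playoff system has to be chosen before anyone knows how the competitors match up. This paper asks how many rounds that ignorance costs.

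We use the framework of Adler, Gemmell, Harchol-Balter, Karp and Kenyon [AGHKK]. The $n\ge2$ players receive the ranks $1,\dots,n$ in a hidden, uniformly random order. A round is a set of disjoint games, chosen in the light of all earlier results. The aim is to name Player 1.

**The Strong Transitivity Model.** Player $i$ beats Player $j$ with probability $p_{ij}=p(i,j)$, independently of other games. Here $p_{ij}+p_{ji}=1$, $p_{ii}=1/2$, and $p_{ij}$ is nonincreasing in $i$. We assume that the first two rows of $P=(p_{ij})$ differ, since otherwise Player 1 cannot be identified. Let $\theta$ be the smallest nonzero entry of $P$.

**Tailored Playoffs.** A tailored playoff is designed for one matrix $P$. Let $\mathrm{OPT}=\mathrm{OPT}(P)$ be the infimum of the expected number of rounds over tailored playoffs that name Player 1 with probability at least $2/3$.

**Universal Playoffs.** A universal playoff is given only $n$ and an error bound $\Delta\le1/3$. It must name Player 1 with probability at least $1-\Delta$ for every $P$.

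The bounds of [AGHKK] are expressed in terms of the first row of $P$. That row can say very little about OPT. Suppose that among Players $3,\dots,n$ the better player always wins with probability $0.6$. Let Players 1 and 2 be evenly matched. Both beat Players $3,\dots,k-1$ with probability $0.7$, and Players $k+1,\dots,n$ with probability $0.8$. Against Player $k$, their win probabilities are $0.8$ and $0.7$ respectively. Games between the two leaders are useless, and their average win rates differ by $O(1/n)$. Yet $\mathrm{OPT}=O(\lg^3 n)$: a sorting network [Ba] with repeated games finds the leaders and Player $k$, who then serves as a *witness* to tell them apart.

In general a witness may be identifiable only through other witnesses, to any depth. Some witnesses can be found only by a lucky pairing, and each can play only once per round. A tailored playoff knows which of these searches to pursue. We show that one playoff can keep up with all of them.

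### 1.1 Main Results

Our bounds on the expected number of rounds of a universal playoff are as follows.

| | Rounds | Matrices |
|---|---|---|
| Upper bound (Theorem 3) | $\tilde O\big((\mathrm{OPT}/\theta^2)^{5/2}\big)$ | every $P$ in the model |
| Lower bound (Theorem 1) | $\Omega(\mathrm{OPT}^{3/2})$ | some $P$ with $\theta\ge1/5$ |

The $\tilde O$ hides a fixed power of $\lg(n\,\mathrm{OPT}/(\theta\Delta))$. In particular, suppose that $\theta$ and $\Delta$ are constants. If any playoff at all finds the best player of a given field in polylogarithmically many rounds, then ours does too. No gap between the leaders, triangle inequality or parametric form is assumed. We do not determine the best exponent, and the upper bound weakens as $\theta\to0$.

Section 3 proves the lower bound. Section 4 shows how to estimate most of $P$ on a roughly sorted set of players. Section 5 describes the universal playoff. It divides the field into cells of similar players, and thins out at random any cell that it cannot divide, sparing the players who have distinguished themselves. Section 6 contains the main step: the cells built by one run of our playoff limit what *every* tailored playoff can learn. Section 7 completes the upper bound.

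## 2 Previous Results

Feige, Raghavan, Peleg and Upfal [FRPU] select the best player in $O(\lg n)$ rounds when the error probability of a game is a constant below $1/2$. The paper [AGHKK] allows a general first row, and already compares two players through their results against random common opponents. It also shows that, with unknown probabilities and an adversary in place of transitivity, linearly many rounds can be necessary.

Later work mostly counts games. Its guarantees depend on an accuracy parameter or on head-to-head gaps [YJ, FHOPR, RLS], or on average win rates [HSRW]. Without transitivity, Saad, Thuot and Verzelen [STV] exploit any opponent who beats a given candidate. They ask how the cost of selection depends on the matrix beyond the winner's row.

Two papers are closest to ours. Chen, Gopi, Mao and Schneider [CGMS] compete against algorithms that know a strongly transitive matrix up to relabeling. Their data come from a fixed round robin, and their optimal competitive ratio for top-$K$ selection is $\tilde\Theta(\sqrt n)$. They leave the adaptive setting open. Saad, Verzelen and Carpentier [SVC] search adaptively for a witness, separating rows $P_1$ and $P_2$ in $\tilde O(n/\|P_1-P_2\|_2^2)$ games. All of those games involve one of the two players, so this guarantee is linear in $n$ rounds on the example above. We know of no earlier bound polynomial in OPT and $\lg n$. Benchmarks that know the input up to relabeling also appear in [ABC, GKN].

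We borrow several devices: repeated halving [EMM], inferring most answers from a random sample [KLMZ], randomly shifted grids [Ar], and exchanging two labels in a lower bound [SJR]. The hidden witness in Section 3 is in the spirit of the hard instances of [CGMS, SVC].

## 3 A Lower Bound for Universal Playoffs

**Theorem 1.** *For each $n\ge10$ there is a family of matrices, with a common first row, with $\theta\ge1/5$ and with $\mathrm{OPT}=O(n^2)$, such that any playoff succeeding with probability $2/3$ on all of them takes $\Omega(n^3)$ expected rounds on one of them.*

**Proof.** Let $P^0$ have $p_{12}=1/2$, $p_{ij}=0.6$ for $3\le i<j$, and $p_{1j}=p_{2j}=0.6+j/(5n)$ for $j\ge3$. For $3\le k\le n$, obtain $P^k$ by raising $p_{12}$ by $n^{-2}$ and lowering $p_{2k}$ by $1/(5n)$. These matrices are strongly transitive. On $P^k$, $O(\lg n)$ round robins find Player $k$ and the two leaders, and $O(n^2)$ games against Player $k$ separate the leaders.

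Suppose a playoff takes at most $R$ expected rounds on every $P^k$. Stopped after $R'=\lceil15R\rceil$ rounds, it still succeeds with probability $0.6$. On $P^0$ it succeeds with probability at most $1/2$, by symmetry. Choose $k$ so that on $P^0$ Players 2 and $k$ meet at most $R'/(n-2)$ times in expectation. The relative entropy of the runs on $P^0$ and $P^k$ is then $O(R'/n^3)$. Pinsker's inequality gives $R'=\Omega(n^3)$. ∎

## 4 Surveying a Roughly Sorted Field

From now on we identify a player with its rank, and an *interval* is a set of consecutive ranks. The playoff consists of trials, each with a parameter $N\ge2$. Put $L=\lceil c_0\lg(nN/\Delta)\rceil$.

"Whp" means with probability $1-e^{-\Omega(L)}$, and $\tilde O$ hides powers of $L$. Implicit constants do not depend on $c_0$. We take $c_0$ so large that $L$ exceeds them all and union bounds over $\mathrm{poly}(nNL)$ events are harmless. By the Chernoff bound, a sum of independent $[0,1]$-valued variables with mean $\mu$ lies whp between $\mu/2-L$ and $2\mu+L$. By greedy edge coloring, a list of games in which no player appears more than $g$ times can be played in $2g$ rounds.

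**Lemma 2 (survey).** *Let $S$ be a set of players, each of whom is in known order relative to all but at most $D\ge1$ others. For $0<\alpha<1$, in $\tilde O(\alpha^{-3})$ rounds we can whp* settle *some pairs, meaning that we estimate $p(x,y)$ within $\alpha$, so that the following holds. For each $x$, the players $y$ with $\{x,y\}$ unsettled lie in $O(1/\alpha)$ intervals, each containing $O(D)$ members of $S$.*

**Proof.** Put $a=\alpha/13$. Suppose that each player is in at most $d$ unsettled pairs, and that $g=\lfloor ad/12\rfloor\ge2D$. Sample each unsettled pair with probability $\min(1,L/g)$, and estimate the sampled pairs within $a$. This takes $O(L^2/a^3)$ rounds whp. Settle the sampled pairs. Also settle $\{x,y\}$ if there are sampled pairs $\{x,y'\},\{x,y''\}$ whose estimates differ by at most $3a$, with $y$ known to lie between $y'$ and $y''$. By monotonicity the error is at most $4a$.

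Divide the previously unsettled partners of $x$, in rank order, into chunks of size $g$. Suppose that the chunk of $y$ has two full neighbors, and that $p(x,\cdot)$ varies by at most $a$ across the three. Each neighbor has at least $g/2$ players in known order relative to $y$, and whp one is sampled. So $\{x,y\}$ is settled. As $p(x,\cdot)$ has total variation at most 1, at most $3/a+3$ chunks fail these conditions. Hence $d$ is halved. After $O(\lg n)$ repetitions, $d=O(D/a)$.

Finally, apply the inference rule once more, using all settled pairs and the tolerance $9a$. The error is at most $13a$. Divide $S$ into consecutive blocks of size $2D+1$. Before this last step, only $O(1/a)$ blocks held more than $D$ unsettled partners of $x$. Every other full block held a settled partner in known order relative to any given $y$. The same variation argument now confines the unsettled partners to $O(1/a)$ blocks. ∎

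## 5 A Universal Playoff

### 5.1 The Algorithm

A trial uses the parameters
$$\gamma=\frac1{L\sqrt N},\quad \eta=\frac{\gamma}{L^3},\quad \kappa=L\eta,\quad \delta=L^{-5},\quad \alpha=\frac{\delta\eta}{20},\quad K=NL^4,$$
$$s_t=n\Big(\frac12+\frac1L\Big)^t,\qquad D_t=2Ls_t,\qquad m_t=4(\ell-t)+1,$$
where $\ell$ is the least $t\geq 0$ with $s_t\le KL^2$. Note that $\ell\le2\lg n\le L/100$ and $(1+2/L)^\ell\le2$.

For sets of players $Z$ and $R$, define
$$\mathrm{sp}_y(Z)=\max_{z\in Z}p(z,y)-\min_{z\in Z}p(z,y),\qquad d_R(Z)=\min\Big(1,\ \max_{y\in R}\mathrm{sp}_y(Z)/\eta\Big),$$
with $d_\emptyset=0$. We say that $y$ *splits* $Z$ if $\mathrm{sp}_y(Z)\ge\eta$.

**Passes.** A trial builds a tree with a root at level $-1$ and nodes at levels $0,\dots,\ell-1$. It makes passes $0,\dots,\ell$, and pass $t<\ell$ creates level $t$. Each pass enters all $n$ players afresh, with new random choices. An *entrant* is a player in a particular pass. It starts out *alive* at the root, and may be alive at several nodes of a level.

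Let $S^t_\tau$ be the set of entrants of pass $t$ alive at some node of level $\tau-1$, and put $F_\tau=S^\tau_\tau$. For $u$ at level $\tau-1$, let $A_u$ be the set of entrants of pass $\tau$ alive at $u$.

**Résumés.** For $\tau<\ell$, an entrant $x\in S^t_\tau$ draws a set $R_\tau(x)$ containing each member of $F_\tau$ independently with probability $K/s_\tau$. Its *résumé* is $R_{\le\tau}(x)=\bigcup_{\sigma\le\tau}R_\sigma(x)$. A résumé may be very long, but surveys will supply most of the results against its members.

**Coordinates.** For $u$ at level $\tau-1$, the *position* and *score* of a rank $i$ are
$$\mathrm{pos}_\tau(i)=|\{z\in F_\tau:z<i\}|,\qquad \varphi_u(i)=\frac1{s_\tau}\sum_{z\in A_u}\mathrm{sgn}(i-z)\,d_{R_{\le\tau}(z)}(\{i,z\}).$$
The position, and every term of the score, is nondecreasing in $i$.

Entrants will record estimates of these coordinates, accurate to $D_\tau$ and $\delta$ respectively. The records *show* $z$ better than $x$ if, for some coordinate that both have recorded, the estimate for $x$ exceeds that for $z$ by more than twice its accuracy.

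**Cells.** The children of $u$ are the boxes of a grid in the $(\mathrm{pos}_\tau,\varphi_u)$ plane. The mesh is $L^3D_\tau$ by $L^{-2}$, and the grid is shifted uniformly at random, independently for each $u$. To widen a box by $m$ is to extend it on each side by $mD_\tau$ in position and $m\delta$ in score.

Let $C_v(m)$ be the set of ranks whose coordinates lie in the widened box at every node on the path from the root to $v$. This set is an interval. An entrant *$m$-fits* $v$ if its estimated coordinates have the same property.

For $v$ at level $t$ with parent $u$, the *cell* of $v$ is $C_v=C_v(m_t-1)$. Its *group* $G_v$ consists of the members of $A_u$ that $(m_t-2)$-fit $v$. We call $v$ *crowded* if $|G_v|\ge s_t/8$.

**Thinning.** At a crowded node $v$ of level $\tau$, an entrant $x$ of a later pass draws a set $Z_v(x)$ of $L$ *references*, independently and uniformly from $G_v$. Its *factor* at $v$ is
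$$2^{\,d-1}\in[1/2,1],\qquad\text{where } d=d_{R_{\le\tau}(x)}\big(Z_v(x)\cup\{x\}\big).$$
Thus $x$ is spared entirely if someone on its résumé tells it apart from a reference. For any node $v$, let $\omega_v(x)$ be the product of the factors at the crowded nodes on the path to $v$, including $v$.

```
Program Trial(N)
For t = 0 to ℓ:
  Enter all players. Each entrant x draws ξ(x) uniformly from [0,1].
  For τ = 0 to t, and for all x in S_τ^t:
    1. Estimate pos_τ(x) as the number of members of F_τ that the
       records of earlier levels show better than x.
    2. Survey S_τ^t ∪ F_τ to accuracy α, ordering two players when
       their estimated positions differ by more than 2D_τ.
    3. If τ < ℓ: draw R_τ(x), and estimate φ_u(x) for every node u
       of level τ-1 that x L-fits.
    4. If τ = t < ℓ: create level t and its groups.
    5. If τ < t: make x alive at each node v of level τ such that x is
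       alive at the parent of v, x m_t-fits v, and ξ(x) is at most
       the estimate of ω_v(x).
Estimate the unsettled pairs of F_ℓ within α by playing them.
Discard x if the records of pass ℓ show another player better.
Discard x in F_ℓ if, for some x', y in F_ℓ, the estimate of p(x',y)
  exceeds that of p(x,y) by more than 2α.
If exactly one player has not been discarded, declare it champion.
```

Steps 3 and 5 use *tests*. A test of entrants $x$ and $z$ on a résumé estimates $p(x,y)$ and $p(z,y)$ within $\alpha$ for all its members $y$. Settled values are read from the surveys of the respective passes. Each unsettled value costs $O(L/\alpha^2)$ games.

To estimate a factor, test $x$ against each reference on the résumé of $x$. To estimate $\varphi_u(x)$, sample each $z\in A_u$ with probability $\min(1,L^2/(\delta^2s_\tau))$, test $x$ against $z$ on the résumé of $z$, and rescale the sum. Estimates of $d_R$ are clipped to $[0,1]$. A trial that exceeds the time bound of Lemma 5 below is abandoned.

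```
Program Universal-Playoff(n, Δ)
For N = 2, 4, 8, ...:
  Run Trial(N) independently c_1 times, where c_1 is a constant.
  Stop as soon as a trial declares a champion.
```

**Theorem 3.** *For every strongly transitive $P$ whose first two rows differ, Universal-Playoff names Player 1 with probability at least $1-\Delta$. Its expected number of rounds is $\tilde O((\mathrm{OPT}/\theta^2)^{5/2})$.*

The proof occupies the rest of the paper. Nothing in this section depends on how $N$ compares with OPT.

### 5.2 Accuracy and Running Time

Once the path to $u$ exists, the résumés and references along it have the same distribution for every rank. Define the *weight* $w_u(i)=\mathbb E\,\omega_u(i)$, the expectation being over a fresh draw of these. The weight is defined for every rank, and is 1 at the root.

**Lemma 4.** *Whp the following hold for all $\tau\le t\le\ell$ and all nodes $u$ of level $\tau-1$.*

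*(a) Each rank lies in at most $L$ of the intervals $C_u(L+1)$ of this level.*

*(b) All estimates have the stated accuracy. In pass $t$, an entrant $x$ alive at $u$ has $x\in C_u(m_t+1)$ and $\xi(x)\le1.1\,\omega_u(x)$. Every $x\in C_u(m_t-1)$ with $\xi(x)\le0.9\,\omega_u(x)$ is alive at $u$.*

*(c) For every interval $Z$, $|S^t_\tau\cap Z|=O(|F_\tau\cap Z|+L)$.*

*(d) The weights $w_u(i)$ sum to at most $s_\tau$ over $C_u(m_\tau+1)$. At most $2s_\tau$ entrants of pass $t$ are alive at $u$.*

*(e) If $v$ is a crowded child of $u$, then*
$$\sum_{i\in C_v}\mathbb E\big[\omega_u(i)\,d_{R_{\le\tau}}(C_v)\big]=O(s_\tau/L^2).\tag{1}$$

**Proof.** We use induction on the passes and, within a pass, on the levels. The random choices for existing levels may be regarded as made at the start of a pass, independently for each player. We apply Chernoff bounds simultaneously for all intervals and all nodes with $C_u(L+1)\ne\emptyset$. This permits an interval that is chosen later in the pass.

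(a) Fix a rank, and follow the nodes whose intervals contain it. Each has at most four such children. Conditionally on the past, it has more than one with probability at most $5/L^2$, because of the random shift. If $k$ branchings occur, they occur among the first $4k\ell$ nodes examined. This has probability at most $(20e\ell/L^2)^k$. Take $k=\lceil L/4\rceil$. With fewer branchings, each level has at most $L$ such nodes.

(b) Let $x\in S^t_\tau$ and $z\in A_u$, and suppose that the records of earlier levels show neither to be better. Going down the path to $u$, we see that $x$ has recorded every coordinate on it and $(m_\tau+2)$-fits $u$. So $x\in C_u(L+1)$. By (a) and (d), there are at most $2Ls_\tau=D_\tau$ such $z$. This bounds the error in position. By (c), Lemma 2 then applies in step 2 with $D=O(D_\tau)$.

Each term of a score is the clipped difference of
$$\max_y\,(p(z,y)-p(i,y))^+/\eta\quad\text{and}\quad\max_y\,(p(i,y)-p(z,y))^+/\eta .$$
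A test therefore estimates it within $\delta/5$. Since $|A_u|\le2s_\tau$, the total error from tests is whp at most $3\delta/5$. By Bernstein's inequality the sampling error is whp at most $\delta/5$. Similarly each factor is estimated within a multiple $2^{\pm\delta}$, and each product within $2^{\pm\ell\delta}$. The statements about being alive follow.

(c) Let $t>\tau$, and let $\bar\omega(i)$ be the maximum of $\omega_u(i)$ over the nodes $u$ of level $\tau-1$ with $i\in C_u(m_\tau-1)$, or 0 if there is none. We have $m_t+1\le m_\tau-1$. By (b), membership in $S^t_\tau$ requires $\xi\le1.1\bar\omega$, while $\xi\le0.9\bar\omega$ suffices for membership in $F_\tau$. Apply the Chernoff bound to both passes.

(e) By (b), $G_v\subseteq C_v$. The score varies by at most $2/L^2$ on $C_v$. Across $C_v$, the term of any $z\in A_u\cap C_v$ increases by at least $d_{R_{\le\tau}(z)}(C_v)$, and no term decreases. Therefore
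$$\sum_{z\in A_u\cap C_v}d_{R_{\le\tau}(z)}(C_v)\le2s_\tau/L^2 .$$
Every $i\in C_v$ with $\xi(i)\le0.9\,\omega_u(i)$ appears in this sum. The Chernoff bound thus gives (1) with $R_{\le\tau-1}$ in place of $R_{\le\tau}$.

The sets $R_\tau(z)$ are drawn after $A_u$ is determined, and $|A_u\cap C_v|\ge s_\tau/8$. Hence also $\mathbb E\,d_{R_\tau}(C_v)=O(L^{-2})$. Now $R_\tau$ is independent of $\omega_u$, and the weights sum to at most $s_\tau$ by (d). Adding the two estimates proves (1).

(d) The bound on weights is trivial at the root. Let $v$ be a child of $u$, and put $I=C_v(m_{\tau+1}+1)=C_v(m_\tau-3)$. If $v$ is not crowded, then $w_v=w_u$, and in pass $\tau$ every $i\in I$ with $\xi(i)\le0.9\,\omega_u(i)$ belongs to $G_v$. As $|G_v|<s_\tau/8$, the weight of $I$ is at most $s_\tau/2$.

If $v$ is crowded, its factor is at most $(1+d_{R_{\le\tau}}(C_v))/2$ for $i\in C_v$. By (1), the weight of $I$ is at most $s_\tau/2+O(s_\tau/L^2)\le s_{\tau+1}$. The bound on the number of entrants follows from (b) and the Chernoff bound. ∎

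**Lemma 5.** *Whp a trial takes $\tilde O(K/\alpha^3)=\tilde O(N^{5/2})$ rounds.*

**Proof.** Each survey takes $\tilde O(\alpha^{-3})$ rounds. The unsettled pairs of $F_\ell$ take $\tilde O(D_\ell/\alpha^3)$ rounds. It remains to schedule the tests at a given level $\tau$ of a given pass.

For $u$ at level $\sigma-1$, the interval $C_u(L+1)$ contains $\tilde O(s_\sigma)$ members of each $S^t_\sigma$. At the root this is trivial. Elsewhere it follows from the mesh in the position coordinate and Lemma 4(c). The two entrants in a test share such an interval for every $\sigma\le\tau$.

In particular, only $\tilde O(s_\tau)$ entrants estimate any one score, and each samples a given $z$ with probability $\tilde O(1/s_\tau)$. References are drawn by at most $2s_\tau$ entrants from a group of size at least $s_\tau/8$. With Lemma 4(a), whp every entrant takes part in $\tilde O(1)$ tests.

Fix $\sigma\le\tau$. A set $R_\sigma(x)$ is independent of $F_\sigma$ and of the set $S^t_\sigma$ containing $x$. Whp, therefore:

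- each $R_\sigma(x)$ has $\tilde O(K)$ members in any interval containing $\tilde O(s_\sigma)$ members of $F_\sigma$;
- each $y\in F_\sigma$ belongs to $R_\sigma(x)$ for $\tilde O(K)$ of the entrants $x$ in any interval containing $\tilde O(s_\sigma)$ members of $S_\sigma^t$.

By Lemma 2 and the first fact, a tested entrant must play $\tilde O(K/\alpha)$ members of $F_\sigma$.

Now fix $y\in F_\sigma$. The entrants unsettled against $y$ lie in $O(1/\alpha)$ intervals, each with $\tilde O(s_\sigma)$ members of $F_\sigma$. Extending these by one shared interval on each side covers their test partners too, and keeps the count at $\tilde O(s_\sigma)$. By Lemma 4(c) and the second fact, $y$ is needed in $\tilde O(K/\alpha)$ tests. Each unsettled pair costs $\tilde O(\alpha^{-2})$ games, and the bound follows. ∎

### 5.3 Crowded Cells

Divide each crowded cell $C_v$ into three consecutive intervals, its *parts*, holding as nearly as possible equal numbers of members of $G_v$. Let $B_v$ be the middle part.

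Let $q_\tau(j)$ be the maximum of $w_u(j)$ over the nodes $u$ of level $\tau-1$ with $j\in C_u(m_\tau-1)$, or 0 if there is none. Write $q_\tau(W)=\sum_{j\in W}q_\tau(j)$.

Call a set *simple* if it is an interval, or if it has the form $\{y:\mathrm{sp}_y(Z)\ge c\text{ for all }Z\in\mathcal Z\}$, where $c\in\{\eta,\kappa\}$ and $\mathcal Z$ is a family of at most $\ell$ intervals. Replacing a set $Z$ by the least interval containing it does not change $\mathrm{sp}_y(Z)$.

**Lemma 6.** *Whp the following hold for every crowded node $v$, with level $t$ and parent $u$, and every $\tau<\ell$.*

*(a) Each part of $C_v$ has $\Omega(|C_v|)$ ranks and $\Omega(s_t)$ ranks, and $\min_{i\in C_v}w_u(i)=\Theta(s_t/|C_v|)$.*

*(b) Every simple set $W$ has $q_\tau(W)\le3|F_\tau\cap W|+L^2$.*

*(c) If $\tau\le t$, at most $s_\tau/K$ members of $F_\tau$ split $C_v$. The set of all ranks that split $C_v$ has $q_\tau$-weight at most $4s_\tau/K$.*

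**Proof.** (a) Each part holds $\Omega(s_t)$ members of $G_v$. By Lemma 4(b) and the Chernoff bound, it has weight $\Omega(s_t)$.

Call a résumé *flat* if $d_{R_{\le t}}(C_v)\le1/L$. By (1), résumés that are not flat contribute only $O(s_t/L)$ to the weight of $C_v$. For a flat résumé, moving $i$ within $C_v$ changes each factor by a multiple of at most $2^{1/L}$. So the contribution of flat résumés to $w_u(i)$ is constant on $C_v$ within a factor of 2. It sums to $\Omega(s_t)$ on each part, while the total weight is at most $s_t$. Both claims follow.

(b) By Lemma 4(b), $F_\tau$ contains a set that includes each $j$ independently with probability $0.9\,q_\tau(j)$. The claim fails for a given $W$ with probability $e^{-\Omega(L^2)}$. There are $n^{O(\ell)}=e^{O(L^2/c_0^2)}$ simple sets.

(c) Let $\pi$ be the probability that $R_\tau$ contains a player who splits $C_v$. This event and $\omega_u(i)$ are both increasing in the independent résumé choices. By Harris's inequality [Ha] they are nonnegatively correlated. So (1) gives $\pi\sum_{i\in C_v}w_u(i)=O(s_t/L^2)$, and hence $\pi\le1/2$. This proves the first claim. The second follows from (b), since $s_\tau\ge KL^2$. ∎

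## 6 A Lower Bound for Tailored Playoffs

Fix an outcome of passes $0,\dots,\ell-1$ for which Lemmas 4 and 6 hold. The tree and its weights are now deterministic objects, defined in terms of ranks. We show that a tailored playoff can single out a player from a crowded cell only with probability comparable to these weights.

### 6.1 Weights along a Path

A *path* is a chain $v_0,\dots,v_k$ descending from the root $v_{-1}$, whose last cell is nonempty. Write $C_\sigma$ and $B_\sigma$ for the cell and middle part of $v_\sigma$. The cells are nested. Define
$$f_\sigma=w_{v_{\sigma-1}},\qquad b_\sigma=\min_{i\in C_\sigma}f_\sigma(i),\qquad M_\sigma(i)=\max\{f_{k+1}(i),b_\sigma,\dots,b_k\}.$$
Thus $f_\sigma$ is the weight on arrival at level $\sigma$. It is nonincreasing in $\sigma$, and $f_\sigma\le q_\sigma$ on $C_\sigma$.

We always have $b_{\sigma+1}\ge b_\sigma/2$, and $b_{\sigma+1}\ge b_\sigma$ if $v_\sigma$ is not crowded. Consequently
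$$b_\sigma/s_\sigma\le2\,b_{\sigma'}/s_{\sigma'}\quad(\sigma\le\sigma'),\qquad\text{and}\qquad b_\sigma\ge1/n.\tag{2}$$
At a crowded level, Lemma 6(a) says that each part has $\Theta(s_\sigma/b_\sigma)$ ranks.

The *home path* of a rank $j$ follows the unwidened boxes containing its coordinates down to level $\ell-1$. All its cells contain $j$.

The next lemma says that the benefit of having met a witness is never lost. It stays with the player, or it passes to a whole later cell.

**Lemma 7.** *Let $x\in C_k$, let $\tau<\sigma\le k+1$, and let $v_\tau$ be crowded. Suppose that $W\subseteq F_\tau$, and that $\mathrm{sp}_y(B_\lambda\cup\{x\})\ge\kappa$ for all $y\in W$ and all crowded levels $\lambda\in[\tau,\sigma)$. Then*
$$Kb_\tau|W|/s_\tau=O(L\,M_\sigma(x)).$$

**Proof.** Every member of $W$ splits $C_\tau$, so $K|W|/s_\tau\le1$. Assign to $y\in W$ the first crowded level $\lambda\ge\tau$ with $\mathrm{sp}_y(B_\lambda\cup\{x\})<(\ell-\lambda)\eta$, or $k+1$ if there is none. This level is at least $\sigma$. Some $\lambda$ is assigned to a subset $W'$ with $|W'|\ge|W|/L$.

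If $\lambda=k+1$, put $z=x$. Otherwise choose $z\in B_\lambda$ with $f_\lambda(z)\le s_\lambda/|B_\lambda|=O(b_\lambda)$, which Lemma 4(d) allows. In both cases $f_\lambda(z)=O(M_\sigma(x))$. Moreover, every $y\in W'$ splits $B_\mu\cup\{z\}$ at each crowded level $\mu\in[\tau,\lambda)$. When $\lambda\le k$, this holds because
$$\mathrm{sp}_y(B_\mu\cup\{z\})\ge(\ell-\mu)\eta-(\ell-\lambda)\eta\ge\eta .$$

Suppose that $R_\tau$ meets $W'$, and that at each of these levels the references meet both outer parts. Then all the factors of $z$ at levels in $[\tau,\lambda)$ equal 1. This event has probability $\Omega(K|W'|/s_\tau)$ and is independent of the earlier factors. Hence $f_\lambda(z)=\Omega(b_\tau K|W'|/s_\tau)$. ∎

Now fix a path, a rank $i\in C_k$, and a crowded level $t\le k$. For any rank $j$, use primes for its home path, and define
$$\rho(j)=\max\Big\{\frac{b_t\,f'_t(j)}{s_t},\ \max_{0\le\sigma\le t}\frac{b_\sigma b'_\sigma}{s_\sigma}\Big\}.$$
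This will bound the rate at which a tailored playoff can pair $j$ with a typical member of $B_t$.

Let $x^*\in C_t$ satisfy $f_t(x^*)=b_t$. Put
$$a_\sigma=\max\{b_\sigma,\dots,b_t\},\qquad a'_\sigma=\max\{f'_t(j),b'_\sigma,\dots,b'_t\}.$$
These are the values $M_\sigma(x^*)$ and $M'_\sigma(j)$ for the two paths cut off after level $t-1$. By (2),
$$a'_\sigma b_\sigma/s_\sigma\le2\rho(j)\qquad\text{and}\qquad a_\sigma b'_\sigma/s_\sigma\le2\rho(j)\qquad(0\le\sigma\le t).\tag{3}$$

**Lemma 8.** *Let $W=\{j:\mathrm{sp}_j(B_t\cup\{i\})\ge\gamma\}$. Then $\sum_{j\in W}\rho(j)=O(L^2M_t(i)/K)$.*

**Proof.** Fix $j\in W$ and put $\rho_\sigma=b_\sigma b'_\sigma/s_\sigma$. Unless both $v_\sigma$ and $v'_\sigma$ are crowded, $\rho_{\sigma+1}\ge\rho_\sigma/(1+2/L)$. Moving forward from the largest $\rho_\sigma$, we find that one of the following holds:

1. $\rho(j)\le2b_tf'_t(j)/s_t$;
2. $\rho(j)\le2\rho_\tau$ for a level $\tau<t$ at which both paths are crowded.

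Every $j\in W$ splits $C_t$. By Lemma 6(c), ranks of the first kind contribute at most $8b_t/K$ in total. For a rank of the second kind, we shall show that
$$j\in W_\tau:=\{y:\ \mathrm{sp}_y(B_\sigma\cup\{i\})\ge\kappa\text{ for all crowded }\sigma\in[\tau,t]\}.\tag{4}$$

A part of a crowded cell at level $\sigma$ has $q_\sigma$-weight $\Omega(s_\sigma)$. Apply Lemma 6(c) to the first crowded cell at level $\sigma$ or below on the other path. It shows that the part contains a *representative*: a rank that splits no crowded cell at level $\sigma$ or below on that path. Let $x_\sigma\in B_\sigma$ and $y_\sigma\in B'_\sigma$ be representatives, at the respective crowded levels.

Put $\nu=p(x_\tau,y_\tau)$ and $h_\sigma=2\kappa(\sigma-\tau+1)$. We prove the following by induction on $\sigma\in[\tau,t]$.

> If $v_\sigma$ is crowded, then $|p(x,j)-\nu|\le h_\sigma$ for all $x\in B_\sigma$. If $v'_\sigma$ is crowded, then $|p(x^*,y)-\nu|\le h_\sigma$ for all $y\in B'_\sigma$.

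For $\sigma=\tau$, let $x$ be a representative of an outer part of $C_\tau$. Then $p(x,j)$ is within $\eta$ of $p(x,y_\tau)$, which is within $\eta$ of $\nu$. Monotonicity extends this bound to $B_\tau$. The second assertion is symmetric.

Suppose that the first assertion fails at some $\sigma>\tau$. By monotonicity, $|p(x,j)-\nu|>h_\sigma$ throughout an outer part $Q$ of $C_\sigma$. Let $\lambda\in[\tau,\sigma)$ be a crowded level of the path of $j$. The representative $y_\lambda$ does not split $C_\sigma$, which contains $x^*$. So by induction, $|p(x,y_\lambda)-\nu|\le h_\lambda+\eta$ for $x\in Q$. Hence every $x\in Q$ has $\mathrm{sp}_x(B'_\lambda\cup\{j\})\ge\kappa$. Lemma 7, on the path of $j$ cut off after level $t-1$, gives
$$Kb'_\tau|Q\cap F_\tau|/s_\tau=O(La'_\sigma).$$

On the other hand, $q_\tau(Q)\ge b_\sigma|Q|=\Omega(s_\sigma)$, which far exceeds $L^2$. Also $q_\tau(Q)\ge b_\tau|Q|$. So Lemma 6(b) gives $|Q\cap F_\tau|=\Omega(b_\tau s_\sigma/b_\sigma)$. Combining these bounds with (3),
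$$K\rho_\tau=O(La'_\sigma b_\sigma/s_\sigma)=O(L\rho(j))=O(L\rho_\tau).$$
This is impossible, as $K\ge L^4$. The second assertion follows by the same argument with the two paths exchanged, $x^*$ and $j$ exchanged, and the other half of (3).

Now $h_t\le2\gamma/L$. The values $p(x,j)$ for $x\in B_t$ are within $h_t$ of $\nu$. Since $j\in W$, it follows that $|p(i,j)-\nu|\ge\gamma-h_t$. So $\mathrm{sp}_j(B_\sigma\cup\{i\})\ge\gamma-2h_t\ge\kappa$ at every crowded $\sigma\in[\tau,t]$, proving (4).

The set $W_\tau$ is simple, and $b'_\tau\le q_\tau(j)$. By Lemmas 6(b) and 7, ranks of the second kind with a given $\tau$ contribute at most
$$\frac{2b_\tau}{s_\tau}\big(3|W_\tau\cap F_\tau|+L^2\big)=O\big(LM_{t+1}(i)/K+b_t/K\big).$$
Here we used (2) and $s_t\ge KL^2$. Summing over $\tau$ finishes the proof. ∎

### 6.2 What a Tailored Playoff Can Learn

Let $\mathcal A$ be any playoff of $T$ rounds, where $T/\theta^2\le N$. It is run on a fresh random assignment of the ranks.

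Two players $x,x'$ are *exchangeable* after $r$ rounds if every opponent $y$ that either has met satisfies $|p(x,y)-p(x',y)|<\gamma$. To *exchange* them is to swap their ranks while keeping the coins and results seen by $\mathcal A$. The schedule of round $r+1$, as seen by $\mathcal A$, is then unchanged.

**Lemma 9.** *Let $E$ be an event, determined by the assignment, the coins and the first $r$ rounds, on which $x$ and $x'$ are exchangeable. Let $E'$ be its image under the exchange. Then $\Pr E\le1.01\Pr E'+e^{-L}$.*

**Proof.** Fix the assignment and the coins. Consider the games of $x$ or $x'$ against opponents satisfying the displayed condition. In such a game the exchange alters the win probability by less than $2\gamma<\theta$. So the two probabilities are equal, or both lie in $[\theta,1-\theta]$.

Each such game therefore contributes $O(\gamma/\theta)$ in absolute value to the log-likelihood ratio, with conditional mean $O(\gamma^2/\theta^2)$. There are at most $2T$ of them, and $T\gamma^2/\theta^2\le L^{-2}$. By Azuma's inequality their sum exceeds $\ln1.01$ with probability $e^{-\Omega(L^2)}$. On $E$, no other game contributes. ∎

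Let $v$ be crowded and $i\in C_v$. A player is *marked for $(v,i)$* once it has met an opponent $y$ with $\mathrm{sp}_y(B_v\cup\{i\})\ge\gamma$. Two unmarked members of $B_v\cup\{i\}$ are exchangeable.

Let $E_r(v,i,\beta)$ be the event that, after $r$ rounds, either $i$ is marked or at least $\beta|B_v|$ members of $B_v$ are marked. An exchange can alter the marks of at most $2T+2$ ranks: the two exchanged and their opponents. By Lemma 6(a), this is less than $|B_v|/8$ for every crowded $v$.

**Lemma 10.** *For every path $v_0,\dots,v_k$, every $i\in C_k$, every crowded level $t\le k$ and every $r\le T$,*
$$\Pr E_r(v_t,i,1/8)\le M_t(i)/10 .$$

**Proof.** We use induction on $r$, for all paths at once. The case $r=0$ is trivial. Let $W$ and $\rho$ be as in Lemma 8. The additive errors from Lemma 9 are negligible throughout, since $\rho(j)$ and $M_t(i)$ are at least $1/n$.

Fix $z\in B_t$, $j\in W\setminus\{z\}$ and a round $r'\le r$. Let $H$ be the event that $z$ plays $j$ in round $r'$, and that before this round $z$ is unmarked for $(v_t,i)$ and fewer than $|B_t|/4$ members of $B_t$ are marked. We claim that
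$$\Pr H=O\big(L\rho(j)f_t(z)/b_t\big).\tag{5}$$

Call $z$ *loose* at a crowded level $\sigma$ if $E_{r'-1}(v_\sigma,z,1/4)$ fails. Define looseness of $j$ in the same way on its home path. On $H$, the players $z$ and $j$ have not met before, and $z$ is loose at level $t$. Split $H$ according to the first level $\tau\le t$ at which one of them is loose.

*Case 1: $z$ is loose at $\tau$.* At least $|B_\tau|/2$ ranks $x\in B_\tau\setminus\{z,j\}$ are exchangeable with $z$ and have not met $j$. Exchange $z$ with such an $x$. Now $j$ plays $x$ in round $r'$, and the earlier opponents of $j$ keep their ranks.

Let $\lambda$ be the last crowded level before $\tau$ on the path of $j$. As $j$ was not loose there, $E_{r'-1}(v'_\lambda,j,1/8)$ holds after the exchange. Apply the induction hypothesis to the path of $j$ cut off after level $t-1$. It bounds the probability of this event by $a'_\lambda$, which is at most $2a'_\tau$ because no crowded level intervenes. If there is no such $\lambda$, then $a'_\tau=1$ and we use the trivial bound.

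Since $j$ has only one opponent in round $r'$, the images for different $x$ are disjoint. Summing Lemma 9 over $x$ bounds the probability of this case by
$$O(a'_\tau/|B_\tau|)=O(a'_\tau b_\tau/s_\tau)=O(\rho(j)),$$
where the last step is (3).

*Case 2: $j$ is loose at $\tau$.* Exchange $j$ with members of $B'_\tau$ in the same way, and apply the induction hypothesis to $z$. The bound is
$$O\big(\max\{f_t(z),a_\tau\}\,b'_\tau/s_\tau\big)=O\big(\rho(j)f_t(z)/b_t\big),$$
again by (3). Summing both cases over $\tau$ proves (5).

Let $Y$ count the members of $B_t$ that first become marked for $(v_t,i)$ in one of the first $r$ rounds, at whose start fewer than $|B_t|/4$ were marked. We have $\sum_{z\in B_t}f_t(z)/b_t\le s_t/b_t=O(|B_t|)$. So (5) and Lemma 8 give
$$\mathbb E\,Y=O\big(TL^3|B_t|\,M_t(i)/K\big)=O\big(|B_t|\,M_t(i)/L\big).$$
If $|B_t|/8$ members become marked, then $Y\ge|B_t|/8$. By Markov's inequality this has probability $O(M_t(i)/L)$.

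The remaining possibility is that $i$ first becomes marked in a round at whose start fewer than $|B_t|/8$ members were marked. Then at least $|B_t|/2$ ranks $z\in B_t$ are unmarked at the start of that round and differ from $i$ and its current opponent. Exchange $i$ with such a $z$. Rank $z$ is still unmarked before the round: if the two had met, neither belongs to $W$. It becomes marked in the round, and is counted by $Y$.

Summing Lemma 9 over $z$ and the rounds bounds this possibility by $O(\mathbb E\,Y/|B_t|)=O(M_t(i)/L)$. The two bounds total less than $M_t(i)/10$. ∎

## 7 An Upper Bound for the Universal Playoff

**Proof of Theorem 3.** When the estimates are accurate, Player 1 is never discarded. So a trial declares a wrong champion with probability $e^{-\Omega(L)}$. For large $c_0$, these probabilities sum to at most $\Delta$ over all trials.

OPT is finite, since Player 1 has the strictly largest row sum. It is at least $1/3$, since guessing without playing succeeds with probability at most $1/2$. By Markov's inequality, some tailored playoff $\mathcal A$ with $T=\lceil30\,\mathrm{OPT}\rceil$ rounds succeeds with probability at least $0.6$. Let $N\ge T/\theta^2$, and fix the first $\ell$ passes of a trial as in Section 6. We show that the trial declares Player 1 with probability bounded below by a constant.

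*Player 1 lies in no crowded cell.* Suppose that $1\in C_v$ with $v$ crowded. By Lemma 10, with probability at least $0.9$ Player 1 ends the run of $\mathcal A$ exchangeable with at least half of $B_v$. Summing Lemma 9 over these ranks shows that $\mathcal A$ succeeds with probability at most $0.1+O(1/|B_v|)$. This is a contradiction.

It follows that the home path of Player 1 has no crowded node, so $1\in F_\ell$.

*Every $x\notin F_\ell$ is discarded.* The home path of such an $x$ has a first crowded node $v$. In the last pass, $x$ reaches this level and 1-fits $v$. If the records did not show Player 1 better than $x$, then Player 1 would 3-fit $v$. That would put it in $C_v(4)\subseteq C_v$, which is impossible.

*With constant probability, $F_\ell$ contains a witness.* Let $W=\{y:p(1,y)-p(2,y)\ge\gamma\}$. If neither Player 1 nor Player 2 meets a member of $W$, then the two are exchangeable. Since $\mathcal A$ names Player 2 with probability at most $0.4$, Lemma 9 shows that it succeeds without such a meeting with probability at most $0.41$. So a meeting has probability at least $0.19$.

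Fix $x\in\{1,2\}$ and $j\in W\setminus\{x\}$, and consider the home path of $j$. We claim that $x$ meets $j$ with probability $O(f_\ell(j))$. This is trivial if the path has no crowded node, for then $f_\ell(j)=1$. Otherwise let $\lambda$ be its last crowded level. Then $M_\lambda(j)\le2f_\ell(j)$, so Lemma 10 gives $\Pr E_T(v_\lambda,j,1/8)\le f_\ell(j)$.

Until that event occurs, $j$ is exchangeable with at least half of $B_\lambda$, even leaving out $x$. By Lemma 9, in any one round it then plays $x$ with probability $O(1/|B_\lambda|)$. The claim follows, because $T/|B_\lambda|=O(Tb_\lambda/s_\lambda)=O(f_\ell(j))$.

Thus the home-path weights $f_\ell(j)$ sum to $\Omega(1)$ over $j\in W$. By Lemma 4(b), apart from an event of probability $e^{-\Omega(L)}$, the set $F_\ell$ contains a set that includes each $j$ independently with probability $0.9f_\ell(j)$. So with probability $\Omega(1)$ it contains some $y\in W$. In that event, every $x\ne1$ in $F_\ell$ satisfies
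$$p(1,y)-p(x,y)\ge p(1,y)-p(2,y)\ge\gamma>4\alpha,$$
and is discarded. Player 1 is declared champion.

Choose $c_1$ so that, for each $N\ge T/\theta^2$, all $c_1$ trials fail to declare a champion with probability at most $1/8$. A trial costs $\tilde O(N^{5/2})$ rounds by Lemma 5, and $2^{5/2}<8$. The expected total is therefore $\tilde O((T/\theta^2)^{5/2})$. ∎

## 8 Future Work

For fixed $\theta$, the best exponent lies between $3/2$ and $5/2$. Our playoff examines every unsettled witness at the finest precision, while a tailored playoff can afford that precision for only a few opponents. Mixing several precisions might reach $3/2$.

We do not know whether the dependence on $\theta$ is necessary. It enters only through Lemma 9. An extremely rare upset can carry a great deal of information, even though its probability is too small to estimate by repeating the game.

It would also be interesting to know whether one playoff can compete with every tailored playoff when the goal is to name any one of the $k$ best players.
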